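\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Square Law for the Global Dominance of One Virus\\ among Multi-Competitive Viruses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the networked SIS model with $m$ competing viruses, a single-virus endemic equilibrium is known to be globally attracting when no other virus is above its own epidemic threshold. We allow any number of competitors above threshold. The dominant virus spreads over a fixed strongly connected graph, its competitors spread over arbitrary bounded time--varying graphs, and all healing rates are positive. We prove global convergence whenever a joint gain of the competitors is below a threshold that depends only on a ratio of healing rates. This threshold equals one if the dominant virus heals at most twice as fast as its competitors. For undirected graphs and healing rates common to all viruses, it suffices that the squares of the invasion numbers sum to less than one, uniformly in time. The same holds if the dominant virus has a regular directed graph and all healing rates are equal, and there neither the constant one nor the exponent two can be raised. For static undirected graphs with proportional healing rates, a sum of cubes below one excludes every other stable equilibrium.
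\end{abstract}

\section{Introduction}

When several viruses, products or ideas compete for the same hosts, a basic question is when one of them displaces all the others. The networked susceptible-infected-susceptible (SIS) model goes back to \cite{LY}. It was extended to two competing viruses in works such as \cite{SS,Liu}, and Par\'e, Liu, Beck, Nedi\'c and Ba\c{s}ar \cite{source} studied it for $m$ viruses over static and time--varying graphs. Their stability theorem for a non-disease free equilibrium (NDFE) is \cite[Theorem 7]{source}: if exactly one virus is above its epidemic threshold, then its single-virus equilibrium attracts every state in which that virus is present. Under this hypothesis each competitor would die out even if it had the network to itself. The same is true of the $m$-virus eradication criteria in \cite{source,journal,Janson,GracyTV}.

For two viruses the model is a monotone system, and this gives global results with both viruses above threshold \cite{Doshi,YAL}. For three viruses it is no longer monotone \cite{tri}. Local stability of a single-virus equilibrium is still governed by the invasion numbers $R_k$, the reproduction numbers of the competitors at that equilibrium \cite{SS,YAL,tri}. Global convergence has been proved for three identical viruses \cite{tri}, and for $m$ viruses that share a healing rate and a regular multipartite graph \cite{Santos}. We know of no global criterion in terms of invasion numbers for three or more viruses on different graphs.

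This paper gives such criteria. Healing rates are positive throughout, and virus~$1$ spreads over a fixed strongly connected graph. Theorem~\ref{main} shows that virus~$1$ displaces any number of competitors, on arbitrary bounded time--varying graphs, if their joint gain is below a threshold that is independent of the graphs and of $m$. The threshold is one when virus~$1$ heals at most twice as fast as its competitors. Competitors that die out on their own are not counted, so for positive healing rates the theorem contains the NDFE statement of \cite[Theorem 7]{source}. For undirected graphs and healing rates common to all viruses, it yields the sufficient condition
\begin{equation}\label{square}
\sup_{t\ge0}\ \sum_{k\ge2}R_k(t)^2<1 .
\end{equation}
The gain in Theorem~\ref{main} penalizes competitors that heal faster than other competitors. Theorem~\ref{fast} removes this penalty on static graphs when virus~$1$ heals most slowly, at the price of a sum in place of a sum of squares.

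If all healing rates are equal, \eqref{square} also suffices when virus~$1$ has a regular directed graph and the competitors have undirected graphs. In that class both the constant and the exponent are optimal (Theorem~\ref{sharp}). For static undirected graphs with proportional healing rates, $\sum_kR_k^3<1$ implies that virus~$1$ can invade every other equilibrium (Theorem~\ref{cubic}), and the exponent three is optimal for this conclusion.

The main proof is a small-gain argument with a storage function in the sense of Willems \cite{Willems}. Weighting the agents by a Perron vector and using a logarithmic term are standard in multigroup epidemic models \cite{GLS}, and we also use the fluctuation method \cite{HHG}. The new ingredient is the inequality in Lemma~\ref{diss}, which holds uniformly in the endemic level of the agent.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ndfe} proves global convergence. Section~\ref{sec:other} treats the remaining equilibria on undirected graphs. Section~\ref{sec:ex} gives the examples that show sharpness, and Section~\ref{sec:con} concludes.

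\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. Inequalities, products and quotients of vectors are taken entrywise, and $x\gg\0$ means that all entries are positive. The spectral radius of a matrix $M$ is $\rho(M)$, and the largest real part of an eigenvalue is $s(M)$, written $\lambda_1(M)$ if $M$ is symmetric. The letter $C$ denotes constants that do not depend on time.

\section{The Model}\label{sec:model}

Let $p^k_i$ be the infection level of agent $i\in[n]$ with virus $k\in[m]$. The model of \cite{source} is
\begin{equation}\label{model}
\dot p^k_i=\Big(1-\sum_{l=1}^m p^l_i\Big)\sum_{j=1}^n\beta^k_{ij}(t)p^k_j-\delta^k_ip^k_i
\end{equation}
on the invariant set $\D=\{p:\ p^k\ge\0,\ \sum_kp^k\le\1\}$. Put $B^k=[\beta^k_{ij}]$ and $D^k=\diag(\delta^k_i)$. Call virus $k$ \emph{subcritical} if $B^k$ is constant and irreducible with $s(B^k-D^k)\le0$, or if $B^k(t)$ is symmetric with $\sup_t\lambda_1(B^k(t)-D^k)<0$. These are the hypotheses of Theorems 1 and 4 of \cite{source}. The following assumptions are in force throughout.
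\begin{itemize}
\item All $\delta^k_i$ are positive, and each $B^k(t)$ is nonnegative, bounded and piecewise continuous.
\item $B^1$ is constant and irreducible, and $s(B^1-D^1)>0$.
\item $J\subseteq\{2,\dots,m\}$ is a set that contains every competitor that is not subcritical.
\end{itemize}

By \cite{LY}, virus~$1$ alone has a unique nonzero equilibrium $\tilde p$, and $\0\ll\tilde p\ll\1$. Write $p^*=(\tilde p,\0,\dots,\0)$ and $\tilde P=\diag(\tilde p)$, and define
\[
A^k(t)=\tilde P^{-1}(I-\tilde P)(D^k)^{-1}B^k(t)\tilde P,\qquad R_k(t)=\rho(A^k(t)),\qquad K=A^1 .
\]
Then $R_k$ is the \emph{invasion number} of virus $k$. In the variables $u=p^1/\tilde p$ and $q^k=p^k/\tilde p$, with $w=\tilde p/(\1-\tilde p)$, the model reads
\begin{equation}\label{norm}
\dot u_i=\delta^1_i\big(\sigma_i(Ku)_i-u_i\big),\qquad
\dot q^k_i=\delta^k_i\big(\sigma_i(A^kq^k)_i-q^k_i\big),\qquad
\sigma_i=1+w_i\Big(1-u_i-\sum_{k\ge2}q^k_i\Big).
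\end{equation}
Here $\sigma_i$ is the healthy fraction of agent $i$ divided by its value at $p^*$.

The equilibrium equation says that $K\1=\1$. Let $\pi\gg\0$ be the probability vector with $\pi^TK=\pi^T$. Put $\av{x}=\sum_i\pi_ix_i$ and $\|x\|=\av{x^2}^{1/2}$, and give matrices the induced norm. Jensen's inequality gives
\begin{equation}\label{jensen}
\av{F(x)}\le\av{F(Kx)}\quad\text{for every concave function }F.
\end{equation}

Two classes of systems are of special interest.
\begin{itemize}
\item[(U)] All $B^k(t)$ are symmetric, and each $D^k$ is a multiple of $D^1$.
\item[(R)] All row and column sums of $B^1$ are equal, $B^k(t)$ is symmetric for $k\ge2$, and each $D^k$ is a multiple of $I$.
\end{itemize}
In class (U), the weights $\pi_i\propto\delta^1_i\tilde p_i^2/(1-\tilde p_i)$ make $\pi_i[A^k]_{ij}$ symmetric for every $k$, including $k=1$, so they are the weights defined above. In class (R), $\tilde p$ and $\pi$ are multiples of $\1$. In both classes $A^k$ is self-adjoint for $k\ge2$, and hence
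\begin{equation}\label{selfadj}
\|A^k(t)\|=R_k(t).
\end{equation}

We use the fluctuation lemma \cite{HHG}: a bounded $C^1$ function approaches its lower limit along a sequence of times $t\to\infty$ on which its derivative tends to zero, and likewise its upper limit.

\begin{lemma}\label{basic}
The following hold for solutions of \eqref{model} in $\D$.
\begin{itemize}
\item[(a)] Each $\sigma_i$ is bounded away from zero on $[1,\infty)$. If $p^1(0)\ne\0$, then $u(t)\gg\0$ for $t>0$.
\item[(b)] $u_i(t)\le1+\varepsilon(t)$ for all $i$, where $\varepsilon(t)=Ce^{-t\min_j\delta^1_jw_j}$.
\item[(c)] If virus $k$ is subcritical, then $\int_0^\infty\|p^k\|^2dt<\infty$ and $p^k\to\0$.
\item[(d)] If $p^k\to\0$ for all $k\ge2$ and $\liminf u_i>0$ for all $i$, then $p\to p^*$.
\item[(e)] If all $B^k$ are constant and $R_k<1$ for $k\in J$, then $p^*$ is locally exponentially stable.
\end{itemize}
\end{lemma}
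\begin{proof}
(a) The healthy fraction $f_i$ satisfies $\dot f_i\ge(\min_k\delta^k_i)(1-f_i)-Cf_i$. Positivity of $u$ then follows from the irreducibility of $K$.

(b) If $u_i=\max_ju_j>1$, then $0\le\sigma_i\le1-w_i(u_i-1)$, so $\dot u_i\le-\delta^1_iw_i(u_i-1)$.

(c) Drop the index $k$. In the symmetric case, $\frac{d}{dt}p^Tp\le2\lambda_1(B-D)p^Tp$. In the constant case, choose $v\gg\0$ with $v^T(B-D)\le\0$. Then $\frac{d}{dt}v^Tp\le-\sum_iv_ip_i(Bp)_i$, so each $p_i(Bp)_i$ is integrable. Since $\delta_ip_i^2\le p_i(Bp)_i-\frac12\frac{d}{dt}p_i^2$, so is $p_i^2$. A square-integrable Lipschitz function tends to zero.

(d) Let $\mu=\min_i\liminf u_i>0$. At a minimizing $i$, the fluctuation lemma gives $0\ge(1+w_i(1-\mu))\mu-\mu$. Hence $\mu\ge1$, and (b) applies.

(e) The Jacobian is block triangular, with Metzler diagonal blocks $D^1(K-I-\diag(w))$ and $D^k(A^k-I)$. The first has negative row sums. The others are Hurwitz when $R_k<1$, and a subcritical virus has $R_k\le\max_i(1-\tilde p_i)<1$.
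\end{proof}

\section{Stability Analysis of the NDFE}\label{sec:ndfe}

We begin with an inequality for a single agent. Let
\[
\Phi(u)=-\int_u^1\frac{2(1-r)^2}{r}\,dr,\qquad 0<u\le1 .
\]
This function is nonpositive, increasing and concave, and $\Phi(u)\to-\infty$ as $u\to0$. Define
\[
\gamma(\kappa)=\begin{cases}1,&\kappa\le2,\\[2pt]
(2\mu)^{-1}e^{-5-2\kappa\mu}\ \text{ with }\mu=3+\log\kappa,&\kappa>2.\end{cases}
\]
In the lemma, $Q$ stands for the total level of the competitors. The numbers $h$ and $H$ stand for the pressures that virus~$1$ and the competitors exert on the agent.

\begin{lemma}\label{diss}
Let $w,a,b>0$ and $\kappa\ge a/b$. On the set where $0<u\le1$, $Q\ge0$ and $\sigma:=1+w(1-u-Q)>0$, there is a $C^1$ function $V(u,Q)\ge-\Phi(u)/a$ such that, for all $h\in(0,1]$ and $H\ge0$,
\begin{equation}\label{key}
aV_u\,(\sigma h-u)+bV_Q\,(\sigma H-Q)\le c\Big(\frac{H^2}{\gamma(\kappa)^2}-Q^2\Big)+\Phi(u)-\Phi(h).
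\end{equation}
Here $c=1$ if $\kappa\le2$ and $c=1/2$ otherwise. Where $\sigma$ is bounded away from zero, $0\le V_Q\le CQ$ and $|uV_u|\le C$.
\end{lemma}
\begin{proof}
Put $d=1-u$, so that $\sigma\ge1$ exactly when $Q\le d$. For a continuous, piecewise $C^1$, nonincreasing function $\psi\ge0$, set
\[
V=-\frac{\Phi(u)}{a}+\frac1b\Big[\psi(1)d^2+\int_d^Q2q\,\psi\big(1+w(d-q)\big)\,dq\Big].
\]
The bracket is at least $\psi(1)Q^2\ge0$. Differentiation gives
\[
bV_Q=2Q\psi(\sigma),\qquad aV_u=-\frac{2d^2}{u}-j,\qquad
j=-\frac ab\int_1^\sigma2q(r)\psi'(r)\,dr,
\]
where $q(r)=d-(r-1)/w$ lies between $d$ and $Q$. This proves the bounds on $V$ and its derivatives. With
\[
E(j)=-\Big(\frac{2d^2}{u}+j\Big)(\sigma h-u)+\Phi(h)-\Phi(u),
\]
inequality \eqref{key} becomes
\begin{equation}\label{key2}
2Q\psi(\sigma)(\sigma H-Q)+E(j)\le c\,(H^2/\gamma^2-Q^2).
\end{equation}

\emph{Case $\kappa\le2$.} Take $\psi(\sigma)=1/\sigma$ and put $\tau=1-1/\sigma$. The first term of \eqref{key2} is at most $H^2-Q^2+2Q^2\tau$. It therefore suffices to prove
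\begin{equation}\label{goal}
2Q^2\tau+E(j)\le0 .
\end{equation}
Put $G_\theta=2d^2\tau+E(2\theta d\tau)$. The number $j$ lies between $0$ and $4\tau\max(d,Q)$, and $E$ is affine, so only these two endpoints need to be checked. Since $Q^2\tau\le d^2\tau$, the left side of \eqref{goal} is at most $G_0$ at the first endpoint. At the second it is at most $G_2$ if $\sigma\ge1$. If $\sigma<1$, it equals
\[
G_2+2\tau(Q-d)\big[Q+d-2(\sigma h-u)\big]\le G_2,
\]
because $\tau<0$ and $\sigma h-u\le d<Q$.

Expanding $G_\theta$ and using $\sigma h/u+1/\sigma\ge2\sqrt{h/u}$, we obtain for $\theta\in\{0,2\}$
\begin{align*}
G_\theta&=2d\Big[2d+\theta(u+h)-(d+\theta u)\Big(\frac{\sigma h}{u}+\frac1\sigma\Big)\Big]+\Phi(h)-\Phi(u)\\
&\le2d\Big[\theta(\sqrt h-\sqrt u)^2-2d\big(\sqrt{h/u}-1\big)\Big]+\Phi(h)-\Phi(u).
\end{align*}
Write $u=x^2$ and $h=y^2$. Then $G_\theta\le-f(y)$, where
\[
f(y)=4d\big[d(y/x-1)-(y-x)^2\big]-\Phi(y^2)+\Phi(x^2).
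\]
We have $f(x)=0$ and
\[
\frac y4f'(y)=\frac yx(1-x^2)\big[1-y^2+(x-y)^2\big]-(1-y^2)^2 .
\]
This is nonnegative for $x\le y\le1$. For $y<x$ it is nonpositive, since
\[
(x-y)^2\le(x-y)(1-y^2),\qquad \frac yx(1+x-y)\le1,\qquad 1-x^2\le1-y^2 .
\]
Hence $f\ge0$ on $(0,1]$, which proves \eqref{goal}.

\emph{Case $\kappa>2$.} With $\mu=3+\log\kappa$, take
\[
\psi(\sigma)=\begin{cases}
\mu+\frac2\kappa(1/\sigma-1),&\sigma\le1,\\
\mu,&1\le\sigma\le e^5,\\
\max\{0,\ \mu-(\log\sigma-5)/(2\kappa)\},&\sigma\ge e^5.
\end{cases}
\]
Then $\sigma\psi(\sigma)\le1/(2\gamma)$, so $2Q\psi\sigma H\le\frac12(H^2/\gamma^2+Q^2)$. It remains to show that $E(j)-2Q^2\psi\le-Q^2$. Since $r\Phi'(r)$ is decreasing, $\Phi(h)-\Phi(u)\le2d^2\log(h/u)$. Therefore
\[
E(0)\le2d^2\big(1-\sigma h/u+\log(h/u)\big)\le-2d^2\log\sigma .
\]

If $\sigma<1$, then $-4Q/\sigma\le j\le0$ and $\sigma h-u\le\sigma d\le\sigma Q$, so $E(j)\le2Q^2(\log(1/\sigma)+2)$. Moreover $\log(1/\sigma)\le\frac{2}{\kappa\sigma}-1+\log\frac\kappa2\le\psi-3$, which gives the claim.

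If $1\le\sigma\le e^5$, then $j=0$, $E(0)\le0$ and $\psi\ge3$, which again gives the claim.

If $\sigma>e^5$, then $0\le j\le d\log\sigma$ and $Q\le d\le1$. When $\sigma h\ge u$, we get $E(j)\le E(0)\le-Q^2$. When $\sigma h<u$, we have
\[
\Phi(u)-\Phi(h)\ge2d\int_{u/\sigma}^u\frac{1-r}{r}\,dr\ge2d(\log\sigma-1).
\]
Thus $E(j)\le2d^2+d\log\sigma-2d(\log\sigma-1)\le d(4-\log\sigma)\le-Q^2$.
\end{proof}

\subsection{Dynamic Graph Structure}

Let $b_i=\min_{k\in J}\delta^k_i$, with $b_i=\delta^1_i$ if $J$ is empty. Put
\[
\kappa=\max_i\delta^1_i/b_i,\qquad T^k(t)=\diag(\delta^k_i/b_i)\,A^k(t).
\]
The \emph{joint gain} of the competitors is
\[
\Gamma=\sup\Big\{\Big\|\sum_{k\in J}T^k(t)\xi^k\Big\|:\ t\ge0,\ \ \xi^k\ge\0,\ \ \Big\|\sum_{k\in J}\xi^k\Big\|\le1\Big\}.
\]
Nonnegative vectors satisfy $\sum_k\|\xi^k\|^2\le\|\sum_k\xi^k\|^2$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{gain}
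\Gamma^2\le\sup_{t\ge0}\sum_{k\in J}\|T^k(t)\|^2 .
\end{equation}

\begin{theorem}\label{main}
Suppose that $\Gamma<\gamma(\kappa)$, which for $\kappa\le2$ means $\Gamma<1$. Then every solution of \eqref{model} in $\D$ with $p^1(0)\ne\0$ converges to $p^*$, and the viruses in $J$ vanish exponentially fast. If all $B^k$ are constant, $p^*$ is also locally exponentially stable.
\end{theorem}
\begin{proof}
We work on $t\ge1$. With $\varepsilon$ from Lemma~\ref{basic}(b), put
\[
\bar u=\frac{u}{1+\varepsilon}\in(0,1]^n,\qquad Q=\sum_{k\ge2}q^k+\varepsilon\bar u,\qquad
Q^J=\sum_{k\in J}q^k,\qquad H=\sum_{k\in J}T^kq^k .
\]
Then $\sigma_i=1+w_i(1-\bar u_i-Q_i)$ and $\|H\|\le\Gamma\|Q^J\|\le\Gamma\|Q\|$. By \eqref{norm} and the choice of $b_i$,
\begin{equation}\label{QJ}
\dot Q^J_i\le b_i(\sigma_iH_i-Q^J_i).
\end{equation}
Let $g=\varepsilon+\sum_{k\ge2,\,k\notin J}\|p^k\|$, which is square-integrable by Lemma~\ref{basic}(c). Both $Q-Q^J$ and its derivative are $O(g)$. Hence
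\[
\dot{\bar u}_i=\delta^1_i\big(\sigma_i(K\bar u)_i-\bar u_i\big)+O(\varepsilon)\bar u_i,\qquad
\dot Q_i\le b_i(\sigma_iH_i-Q_i)+Cg .
\]

Let $V_i$ be the function of Lemma~\ref{diss} for $(w,a,b)=(w_i,\delta^1_i,b_i)$ and the common value $\kappa$. Put $W=\sum_i\pi_iV_i(\bar u_i,Q_i)\ge0$. The derivative bounds of that lemma apply by Lemma~\ref{basic}(a). So, almost everywhere,
\[
\dot W\le-c\Big(1-\frac{\Gamma^2}{\gamma^2}\Big)\|Q\|^2+\av{\Phi(\bar u)-\Phi(K\bar u)}+C\|Q\|g+C\varepsilon .
\]
The second term is nonpositive by \eqref{jensen}. Young's inequality then gives $\dot W\le-c'\|Q\|^2+C(g^2+\varepsilon)$ for some $c'>0$. It follows that $W$ is bounded and $\int^\infty\|Q\|^2dt<\infty$.

As $Q$ is Lipschitz, $Q\to\0$. As $V_i\ge-\Phi(\bar u_i)/\delta^1_i$, each $u_i$ stays away from zero. Lemma~\ref{basic}(d) now gives $p\to p^*$.

In particular $\sigma\to\1$. By \eqref{QJ},
\[
\frac{d}{dt}\av{(Q^J)^2/b}\le2\big(\Gamma\max_i\sigma_i-1\big)\|Q^J\|^2,
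\]
so $Q^J$ decays exponentially. Finally, $R_k\le\|T^k\|\le\Gamma<1$ for $k\in J$, and Lemma~\ref{basic}(e) gives the last claim.
\end{proof}

For $J=\emptyset$ we have $\Gamma=0$, and we recover the NDFE statement of \cite[Theorem 7]{source} for positive healing rates. In general no arc-by-arc comparison between the viruses is needed. A competitor may be stronger than virus~$1$ on some arcs, and it may use arcs that virus~$1$ lacks.

\begin{corollary}\label{cor}
Consider a system in class (U) or (R) in which the viruses in $J$ have a common healing matrix $D$, with $D^1\le2D$. If $\sup_t\sum_{k\in J}R_k(t)^2<1$, then the conclusions of Theorem~\ref{main} hold.
\end{corollary}
\begin{proof}
Here $T^k=A^k$ and $\kappa\le2$. Combine \eqref{selfadj} and \eqref{gain}.
\end{proof}

In class (R), $R_k=\mathcal R_k/\mathcal R_1$, where $\mathcal R_k=\rho((D^k)^{-1}B^k)$ is the basic reproduction number. For static graphs the condition is thus $\sum_{k\in J}\mathcal R_k^2<\mathcal R_1^2$, whereas \cite{source} requires $\mathcal R_k\le1$ for every competitor. For example, with equal healing rates, a virus with $\mathcal R_1=10$ on a regular graph displaces $24$ competitors with $\mathcal R_k=2$, whatever their undirected graphs are.

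\subsection{Static Graph Structure}

The matrices $T^k$ carry the factors $\delta^k_i/b_i$. The next condition has no such factors, however fast the competitors heal.

\begin{theorem}\label{fast}
Suppose that all $B^k$ are constant, that $D^1\le D^k$ for $k\in J$, and that $\|\sum_{k\in J}A^k\|<1$. In classes (U) and (R), the last condition holds if $\sum_{k\in J}R_k<1$. Then $p^*$ is locally exponentially stable and attracts every solution in $\D$ with $p^1(0)\ne\0$.
\end{theorem}
\begin{proof}
Local stability follows from Lemma~\ref{basic}(e), and by Theorem~\ref{main} we may assume $J\ne\emptyset$. Define
\[
\underline u_i=\liminf u_i\le1,\qquad y_i=\max_{k\in J}\limsup q^k_i,\qquad H=\sum_{k\in J}A^ky,\qquad
r_i(c)=\frac{1+w_i}{1+w_i(c+H_i)} .
\]
The fluctuation lemma gives $y_i\le(1+w_i(1-\underline u_i-y_i))H_i$. Solving for $y_i$, we find for $c\ge0$ that
\begin{equation}\label{imp}
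\underline u_i\ge r_i(c)\,c\quad\Longrightarrow\quad y_i\le r_i(c)H_i .
\end{equation}

\emph{Step 1: a change of variables.} Fix an agent $i$, whose index we omit, and positive numbers $c$ and $c_k$ for $k\in J$. Put $\theta_k=\delta^1/\delta^k\le1$ and $z_k=u-\theta_k(c/c_k)q^k$. Whenever $(Ku)_i\ge c$ and $(A^kq^k)_i\le c_k$ for all $k\in J$, equation \eqref{norm} gives
\begin{align}
\dot z_k&\ge\delta^k\big((1-\theta_k)u-z_k\big),\label{z}\\
\dot u/\delta^1&\ge c\,(1+w-\nu(t))-(1+wc)u-w\sum_{k\in J}c_k\frac{u-z_k}{\theta_k}.\label{u}
\end{align}
Here $\nu=w\sum_{k\ge2,\,k\notin J}q^k$ tends to zero.

\emph{Step 2: virus $1$ persists.} Let $r_i=r_i(0)$ and $Q=rH$. Then $Q\ge y$ by \eqref{imp}, and $r_i=1+w_i(1-Q_i)$. Hence
\[
Q_i^2-H_i^2=Q_i^2(1-r_i^{-2})\le1-r_i^{-2}\le2\log r_i .
\]
If $y\ne\0$, then $\|H\|<\|y\|$, and so $\av{\log r}>0$. If $y=\0$, this also holds, because $r=\1+w$. Let $v\gg\0$ satisfy $\diag(r)Kv=\lambda v$. By \eqref{jensen}, $\log\lambda\ge\av{\log r}>0$. We can therefore choose $c_{k,i}>(A^ky)_i$ with
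\begin{equation}\label{strict}
(1+w_i)(Kv)_i>v_i\Big(1+w_i\sum_{k\in J}c_{k,i}\Big)\quad\text{for all }i .
\end{equation}

Choose $t_0>0$ so large that, for $t\ge t_0$, we have $(A^kq^k)_i\le c_{k,i}$ and $\nu_i(t)(Kv)_i$ is less than half the gap in \eqref{strict}. Apply Step~1 with $c=\eta(Kv)_i$. For small $\eta>0$, the inequalities $u_i>\eta v_i$ and $z_{k,i}>(1-\theta_{k,i})\eta v_i$ hold at $t_0$. By \eqref{z}, the latter persist as long as $u\ge\eta v$. Suppose there is a first time at which some $u_i=\eta v_i$. At that time $(u_i-z_{k,i})/\theta_{k,i}\le\eta v_i$, so \eqref{u} and \eqref{strict} give $\dot u_i>0$ if $\eta$ is small. This is impossible, and hence $\underline u\gg\0$.

\emph{Step 3: the competitors vanish.} Let $h=K\underline u$. Apply Step~1 with $0<c<h_i$ and $c_k>(A^ky)_i$. By \eqref{z}, $\liminf z_k\ge(1-\theta_k)\underline u_i$. The fluctuation lemma and \eqref{u} then give
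\[
0\ge c\,(1+w_i)-\underline u_i\Big(1+w_ic+w_i\sum_{k\in J}c_k\Big).
\]
Letting $c\uparrow h_i$ and $c_k\downarrow(A^ky)_i$, we get $\underline u_i\ge u_i':=r_i(h_i)h_i$. By \eqref{imp}, $y_i\le Q_i':=r_i(h_i)H_i$.

Since $1+w_i(1-u_i'-Q_i')=r_i(h_i)$, the left side of \eqref{key} vanishes at $(u_i',Q_i',h_i,H_i)$. Lemma~\ref{diss} with $a=b=\kappa=1$ therefore yields
\[
y_i^2\le H_i^2+\Phi(u_i')-\Phi(h_i)\le H_i^2+\Phi(\underline u_i)-\Phi((K\underline u)_i).
\]
By \eqref{jensen}, $\|y\|\le\|H\|$, which forces $y=\0$. Parts (c) and (d) of Lemma~\ref{basic} complete the proof.
\end{proof}

\section{Other Equilibria on Undirected Graphs}\label{sec:other}

On static undirected graphs a weaker condition controls the equilibria, whatever the ratios of the healing rates are. We say that virus~$1$ \emph{can invade} an equilibrium with $p^1=\0$ if $\rho(\diag(\sigma)K)>1$ there. Such an equilibrium is unstable.

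\begin{theorem}\label{cubic}
Consider a static system in class (U) with $\sum_{k\in J}R_k^3<1$. Then every equilibrium in $\D$ other than $p^*$ has $p^1=\0$, and virus~$1$ can invade it.
\end{theorem}
\begin{proof}
Take an equilibrium at which virus~$1$ is present or cannot invade. By Lemma~\ref{basic}, $\sigma\gg\0$, $u\le\1$, and the competitors outside $J$ are absent. Put $d=\1-u$, $Q=\sum_{k\in J}q^k$ and $H=Q/\sigma=\sum_{k\in J}A^kq^k$.

There is $v\gg\0$ with $\sigma_i(Kv)_i\le v_i$ for all $i$: take $v=u$ if $u\ne\0$, and a Perron vector of $\diag(\sigma)K$ otherwise. Recall that $\sigma_i\ge1$ exactly when $Q_i\le d_i$. Together with the convexity of $x\mapsto1/x$, this gives
\[
Q_i^2\Big(\sigma_i-\frac1{\sigma_i}\Big)\le d_i^2\Big(\sigma_i-\frac1{\sigma_i}\Big)
\le d_i^2\sum_jK_{ij}\Big(\frac{v_i}{v_j}-\frac{v_j}{v_i}\Big).
\]
Since $\pi_iK_{ij}$ is symmetric, the $\pi$-average of the right side is
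\[
\frac12\sum_{i,j}\pi_iK_{ij}(d_i^2-d_j^2)\Big(\frac{v_i}{v_j}-\frac{v_j}{v_i}\Big).
\]
This is nonpositive, because $d=\1-v$ or $d=\1$. With $Z=\av{\sigma Q^2}$, H\"older's inequality now gives $Z\le\av{Q^2/\sigma}\le Z^{1/3}\|H\|^{4/3}$. Hence $Z\le\|H\|^2$.

Next let $Z_k=\av{\sigma(q^k)^2}$, so that $\sum_kZ_k\le Z$. From $q^k/\sigma=A^kq^k$ and \eqref{selfadj},
\[
\|q^k\|^4\le Z_k\av{(q^k)^2/\sigma}\le Z_kR_k\|q^k\|^2 .
\]
Therefore
\[
Z\le\|H\|^2\le\Big(\sum_{k\in J}R_k^{3/2}Z_k^{1/2}\Big)^2\le Z\sum_{k\in J}R_k^3 .
\]
So $Z=0$ and $Q=\0$. Virus~$1$ can invade the healthy state, so the equilibrium is $p^*$.
\end{proof}

\section{Examples}\label{sec:ex}

The constant one in the conditions above cannot be raised. Indeed, a single competitor identical to virus~$1$ has $\Gamma=R_2=1$, and then $(\alpha\tilde p,(1-\alpha)\tilde p)$ is an equilibrium for every $\alpha\in[0,1]$; compare \cite[Theorem 8]{source}. The next examples concern the exponents. In them, many weak competitors keep separate home agents and jointly block virus~$1$ everywhere else.

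\begin{theorem}\label{sharp}
For every integer $M\ge8$ there are two static systems with $M$ competitors, irreducible $B^k$ and all healing rates equal to one, such that
\begin{itemize}
\item[(i)] the first is in class (R) and has $R_k\le9\sqrt{(\log_2M)/M}$ for all $k\ge2$;
\item[(ii)] the second is in class (U) and has $R_k\le12M^{-1/3}$ for all $k\ge2$.
\end{itemize}
In both, virus~$1$ dies out from a set of initial states with nonempty interior, and there is an equilibrium with $p^1=\0$ that it cannot invade.
\end{theorem}
\begin{proof}
Fix $L\ge2$ and an integer $\ell\ge1$. Take one \emph{home} agent for each competitor and $M\ell$ \emph{shared} agents, so that $n=M(\ell+1)$. Let $B^1=LK$, where $K$ is an irreducible doubly stochastic matrix chosen below. Then $\tilde p=(1-1/L)\1$ and $A^k=B^k/L$.

Give competitor $k$ a self-loop of weight $4$ at its home, and an undirected edge of weight $4L/M$ between its home and each shared agent. Add $1/(8n)$ to every entry of $B^k$. Bounding the norms of these three parts separately gives
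\begin{equation}\label{Rk}
R_k\le5/L+4\sqrt{\ell/M}.
\end{equation}

Let $\Lambda$ be diagonal, with entries $L$ at home agents and $1/2$ at shared agents. Suppose that $\rho(\Lambda K)<1$, and choose $v$ with $\0\ll v\le\1/16$ and $v-\Lambda Kv\gg\0$. Let $\mathcal S\subset\D$ be the set of states in which
\begin{enumerate}
\item each competitor has level at least $1/2$ at its home;
\item the other competitors have total level at most $1/8$ there;
\item each shared agent has healthy fraction at most $1/(2L)$;
\item $p^1\le v$.
\end{enumerate}
This set is compact and convex, and it has nonempty interior. We check that the vector field points strictly inward whenever one of these constraints is tight.

For 1), the healthy fraction is at least $5/16$, so the derivative is at least $\frac5{16}\cdot2-\frac12>0$. For 2), the healthy fraction is at most $1/2$, so the derivative is at most $\frac1{16}-\frac18<0$. For 3), the total infection rate is at least $2L$, so the healthy fraction satisfies $\dot f\le1-f-2Lf<0$. For 4), we have $\dot p^1\le(\Lambda K-I)p^1$ throughout $\mathcal S$.

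Thus $\mathcal S$ is forward invariant, and $p^1\to\0$ on it. By Brouwer's theorem it contains an equilibrium. There $p^1=\0$ and $\diag(\sigma)\le\Lambda$, so virus~$1$ cannot invade.

For (i), let $K$ be a directed cycle through all agents, and take $L=\sqrt M$ and $\ell=\lfloor\log_2L\rfloor+1\le\log_2M$. Then $\rho(\Lambda K)^n=(L2^{-\ell})^M<1$, and \eqref{Rk} gives the stated bound.

For (ii), take $L=M^{1/3}$ and $\ell=\lceil2L\rceil\le3L$. Let $K_{ij}$ be $0$ if $i$ and $j$ are both home agents, $(1-1/\ell)/(M\ell)$ if both are shared, and $1/(M\ell)$ otherwise. This matrix is symmetric and stochastic. Apply $\Lambda K$ to the vector that equals $2L$ at home agents and $1$ at shared agents. The result is $L<2L$ at home agents and $\frac12(2L/\ell+1-1/\ell)<1$ at shared agents. Hence $\rho(\Lambda K)<1$, and \eqref{Rk} gives $R_k\le(5+4\sqrt3)M^{-1/3}$.
\end{proof}

In (i), $\sum_kR_k^\alpha\to0$ as $M\to\infty$ for every $\alpha>2$. So the exponent in Corollary~\ref{cor} cannot be raised in class (R), even if the constant one is replaced by an arbitrarily small positive constant. In the same sense, (ii) shows that the exponent in Theorem~\ref{cubic} is optimal.

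\section{Conclusion}\label{sec:con}

The global dominance of one virus on a fixed graph does not require its competitors to be below their epidemic thresholds. It suffices that their joint gain at the endemic equilibrium be below a threshold that is independent of the networks and of the number of viruses. Under the hypotheses of Corollary~\ref{cor} this gives a square law, whose constant and exponent are optimal in class (R).

Three questions remain open. In class (U) with common healing rates, our results place the best exponent for global convergence between two and three but do not determine it. The value of $\gamma(\kappa)$ for $\kappa>2$ is very small, and we have not tried to optimize it. Finally, the graph of the dominant virus has been kept fixed.

\end{document}
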